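\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[a4paper]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{drift}{Drift Condition}
\newtheorem{minorisation}{Minorisation Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Simulation Effort Needed to Estimate the Effective Sample Size in High-Dimensional MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

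\begin{document}
\maketitle

\begin{abstract}
\noindent
The multivariate effective sample size is a standard basis for terminating a Markov chain Monte Carlo simulation. Pengel, Yang and Zhou gave conditions for estimating it under drift and minorisation conditions that are stable in the dimension. For $d$ features these ask, in general, for more than $d^5$ steps. We determine how far this can be lowered for stationary chains with non-degenerate covariances, under drift and moment conditions that make the autocovariances summable. Uniformly consistent estimation from $T$ steps of output is possible if and only if $T\log d/d\to\infty$. A small relative error $\eps\ge d^{-c_0}$, where $c_0>0$ is a constant, requires order $\kappa(\eps)d/\log d$ steps for an explicit function $\kappa$. For bounded features, $\kappa(\eps)$ is $\log^4(1/\eps)$ under geometric drift and $\eps^{-2/(q-1)}$ under polynomial drift of order $q$. We attain this lower bound up to a constant, for both types of drift and three moment conditions, when the asymptotic covariance dominates a fixed multiple of the stationary covariance, as it does for lazy chains. The orders are the same under one-step and multi-step minorisation.
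\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates a vector of expectations $\pi(f)$, where $f:E\to\R^d$, by averaging the features $f$ along a Markov chain $X$ with stationary distribution $\pi$. The quality of a run of length $T$ is commonly summarised by the multivariate effective sample size of Vats, Flegal and Jones \cite{VFJ},
\begin{equation}\label{eq:ess}
\mathrm{ESS}=T\left(\frac{\det\Gamma_f}{\det\Sigma_f}\right)^{1/d}=:Te^{\theta_f}.
\end{equation}
Here $\Gamma_f$ is the covariance of $f$ under $\pi$ and $\Sigma_f$ is the asymptotic covariance of its time average. The simulation is stopped when an estimate of \eqref{eq:ess} reaches a target. This is a version of the fixed-volume rule of Glynn and Whitt \cite{GW}, and it is only as reliable as the estimate of $\theta_f$.

Pengel, Yang and Zhou \cite{PYZ} studied these procedures in growing dimension. They assume a geometric or polynomial drift condition, a one-step or multi-step minorisation condition, and coordinate-wise moment bounds on $f$. From Gaussian approximations they derive conditions for consistency of the batch means estimator of the ESS \cite[Corollary 4.3]{PYZ}. With their general dimension factor $\psi_d=d$, these conditions force $T/d^5\to\infty$. The power of $d$ grows when the drift is slower, when there are fewer moments, and when the minorisation needs several steps. Later work has sharpened Gaussian approximation for dependent data \cite{LYZ,ZX}. However, the bounds of \cite{ZX} are for fixed dimension, and those of \cite{LYZ} become small only when $T\gg d^2$.

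We ask what simulation effort is needed by the best estimator. Let $T^*(\eps,d)$ be the least $T$ for which some estimator based on $f(X_0),\dots,f(X_{T-1})$ is within $\eps$ of $\theta_f$ with probability at least $3/4$, uniformly over a class of chains. We consider stationary chains that satisfy the drift, minorisation and moment conditions with fixed constants, and for which $\Gamma_f$ and $\Sigma_f$ are bounded below. Suppose also that $\Sigma_f$ dominates a fixed multiple of $\Gamma_f$. Theorems \ref{thm:lower} and \ref{thm:upper} then show that, for some constants $c_0,\eps_0>0$,
\begin{equation}\label{eq:main}
T^*(\eps,d)\asymp\kappa(\eps)\,\frac d{\log d},\qquad d^{-c_0}\le\eps\le\eps_0,
\end{equation}
with $\kappa$ as in Table \ref{tab:kappa}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
&\textbf{geometric drift}&\textbf{polynomial drift of order $q$}\\
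\hline
$p$ moments&$\eps^{-\frac2{p-2}}\log^{\frac{2(p-1)}{p-2}}(1/\eps)$&$\eps^{-\frac{2(p+q)}{pq-p-2q}}$\\
\hline
exponential moments&$\log^6(1/\eps)$&$\eps^{-\frac2{q-1}}\log^{\frac{2(q+1)}{q-1}}(1/\eps)$\\
\hline
bounded features&$\log^4(1/\eps)$&$\eps^{-\frac2{q-1}}$\\
\hline
\end{tabular}
\caption{The precision factor $\kappa(\eps)$, for $1/q+2/p<1$}
\label{tab:kappa}
\end{table}

Thus the speed of the drift and the number of moments affect only the dependence on the precision. The number of steps in the minorisation affects only the constant. Without any comparison between $\Sigma_f$ and $\Gamma_f$, we show that the ESS can be estimated consistently exactly when $T\log d/d\to\infty$. This includes runs shorter than $d$, for which the sample covariance and the batch means matrix are singular.

For independent Gaussian data, log-determinants and other trace functionals are studied in \cite{CLZ,Kol}. The impossibility results of \cite{CLZ} concern the log-determinant without the factor $1/d$ that appears in \eqref{eq:ess}. Kong and Valiant \cite{KV} recover a bounded covariance spectrum from $o(d)$ independent observations that are linear images of vectors with independent coordinates. We use unbiased estimators of traces of powers of the kind used there. The order $d/\log d$ is familiar from the estimation of the support size of a distribution on $d$ points \cite{VV}, where Wu and Yang \cite{WY} found the precision factor $\log^2(1/\eps)$. We follow their combination of polynomial approximation and moment-matching priors, which goes back to \cite{LNS}. In quantum spectrum estimation, logarithmic savings were recently obtained in \cite{PSTW,BST}. Our preconditioning step is close in spirit to the separate treatment of large eigenvalues in \cite{BST}, where Chebyshev polynomials are used for the small ones.

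These results on spectral and discrete functionals all assume independent observations. We know of no earlier lower bound for the ESS under drift and minorisation, and of no earlier estimator that works in this setting with $T<d$. The factors in Table \ref{tab:kappa} come from the excursions of the chain, which the estimator does not observe. Our main tool is Lemma \ref{lem:clip}. It shows that, after a projection of small corank, clipping the eigenvalues of a batch means matrix loses only the order of variance that long or high excursions can carry. To avoid further losses we clip at several levels at once, and we correct the bias of batch means after taking the log-determinant.

Section \ref{sec:prelim} states the drift and minorisation conditions. Section \ref{sec:lower} gives the lower bound. Section \ref{sec:output} describes the estimator and the consequences for termination. All proofs are in Section \ref{sec:proofs}.

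\medskip\noindent
\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms. The positive semi-definite order is $\preceq$. Functions act on symmetric matrices through their eigenvalues, so that $(A-\rho)_+$ is the positive part of $A-\rho I$. The constants $C,c'>0$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants that define the class of chains.

\section{Preliminaries on MCMC}\label{sec:prelim}

Let $X=(X_t)_{t\ge0}$ be an irreducible, aperiodic Markov chain with kernel $P$, started from its stationary distribution $\pi$. Its state space $E$ is a Borel subset of a Euclidean space of any dimension. The conditions below involve an integer $1\le m_0\le\bar m$, a set $\cC$, and a function $V:E\to[1,\infty)$ with $\sup_{\cC}V\le\upsilon$.

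\begin{drift}[geometric]\label{dr:geo}
For constants $\lambda\in(0,1)$ and $b>1-\lambda$,
\[P^{m_0}V\le\lambda V+b\one_{\cC}.\]
\end{drift}

\begin{drift}[polynomial]\label{dr:poly}
For constants $\eta\in(1/2,1)$ and $b>c>0$,
\[P^{m_0}V\le V-cV^\eta+b\one_{\cC}.\]
\end{drift}

The order of the polynomial drift is $q=\eta/(1-\eta)$. Under geometric drift we put $q=\infty$.

\begin{minorisation}\label{min}
For a constant $\alpha\in(0,1)$ and a probability measure $\nu$ with $\nu(\cC)=1$,
\[P^{m_0}(x,\cdot)\ge\alpha\one_{\cC}(x)\nu(\cdot).\]
\end{minorisation}

These are the conditions of \cite{PYZ}, with the usual normalisation $V\ge1$. Their constants are held fixed as the dimensions grow. The restrictions on $b$ and $\alpha$ can always be met by weakening the constants.

\section{Lower bounds for MCMC samplers}\label{sec:lower}

We use the three types of moment condition considered in \cite{PYZ}.

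\begin{assumption}\label{as:mom}
For a constant $K$, one of the following holds for all $i\le d$:
\begin{enumerate}
\item $\pi(|f_i|^p)\le K^p$, for a given $p>2$;
\item $\pi(e^{|f_i|/K})\le e$;
\item $|f_i|\le K$.
\end{enumerate}
In the last two cases we put $p=\infty$. In all cases we require $1/q+2/p<1$.
\end{assumption}

By Lemma \ref{lem:mom}, the last requirement makes the autocovariances $\Gamma(k)=\Cov(f(X_0),f(X_k))$ summable. With $\Gamma(-k)=\Gamma(k)^\top$ we have $\Gamma_f=\Gamma(0)$ and $\Sigma_f=\sum_{k\in\mathbb Z}\Gamma(k)$. Both determinants in \eqref{eq:ess} must be kept away from zero.

\begin{assumption}\label{as:cov}
For a constant $\sigma_0\in(0,K^2)$, we have $\Gamma_f\succeq\sigma_0I$ and $\Sigma_f\succeq\sigma_0I$.
\end{assumption}

\begin{assumption}\label{as:comp}
For a constant $\gamma_0\in(0,1]$, we have $\Sigma_f\succeq\gamma_0\Gamma_f$.
\end{assumption}

Assumption \ref{as:comp} says that the sampler does not beat independent sampling by an unbounded factor on any linear combination of the features. It holds with $\gamma_0=1$ for lazy chains and for reversible chains with non-negative spectrum. It follows from Assumption \ref{as:cov} when the eigenvalues of $\Gamma_f$ are bounded.

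Fix one drift condition, one moment condition and all the constants. Let $\cM_d$ be the class of pairs $(X,f)$ with $d$ features that satisfy these two conditions, Minorisation Condition \ref{min} and Assumption \ref{as:cov}. Let $\cM_d^+$ be the subclass that also satisfies Assumption \ref{as:comp}. Let $\kappa$ be the corresponding entry of Table \ref{tab:kappa}.

\begin{theorem}\label{thm:lower}
There are constants $c_1,\eps_0>0$ with the following property. If $d^{-1/3}\le\eps\le\eps_0$ and
\[T\le c_1\kappa(\eps)\frac d{\log d},\]
then every estimator $\hat\theta$ based on $T$ steps satisfies
\[\sup_{(X,f)\in\cM_d^+}\PP\big(|\hat\theta-\theta_f|>\eps\big)\ge\frac13.\]
This holds already for a family of chains with one-step minorisation that share a finite state space and a feature map, even if $\hat\theta$ is randomised and observes the states.
\end{theorem}

\begin{remark}\label{rem:scales}
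The entries of Table \ref{tab:kappa} have a common form, which we use in the proofs. For $u\in(0,1]$ let
\[
L(u)=\begin{cases}\log(e/u)&\text{under Drift Condition \ref{dr:geo}},\\ u^{-1/q}&\text{under Drift Condition \ref{dr:poly}},\end{cases}
\qquad
H(u)=\begin{cases}u^{-1/p}&\text{under Assumption \ref{as:mom}.1},\\ \log(e/u)&\text{under Assumption \ref{as:mom}.2},\\ 1&\text{under Assumption \ref{as:mom}.3}.\end{cases}
\]
The conditions allow the chain to spend a fraction $u$ of its time in excursions of length $L(u)$, during which every feature has size $H(u)$. The contribution of these excursions to the asymptotic variance of a feature, and the squared sum of a feature over one excursion, are
\[r(u)=uL(u)H(u)^2,\qquad s(u)=L(u)^2H(u)^2.\]
These are worst-case versions of the quantile expressions used for mixing sequences \cite{Rio}. Up to logarithmic factors that are at least one, $r(u)$ is $u^\iota$ and $s(u)$ is $u^{-\varsigma}$, where
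\[\iota=1-1/q-2/p\in(0,1],\qquad\varsigma=2/q+2/p\in[0,2).\]
We call $\varsigma>0$ the \emph{power case}. Then $\kappa(\eps)\asymp s(u)$ whenever $r(u)\asymp\eps$. We call $\varsigma=0$ the \emph{logarithmic case}. Then $\kappa(\eps)\asymp s(u)\log^2(1/u)$ whenever $\log(1/u)\asymp\log(1/\eps)$.
\end{remark}

\section{High-dimensional MCMC Output Analysis}\label{sec:output}

\subsection{Estimation of the Effective Sample Size}

The estimator has four steps.

\begin{enumerate}
\item Use the first $T_0=\lfloor d^{0.9}\rfloor$ steps as a pilot run. Let $\Pi$ be the orthogonal projection onto the complement of the span of the pilot outputs.
\item From the rest of the run take $2n$ blocks of length $B=\lfloor d^{0.6}\rfloor$, each preceded by a gap of length $B$. For a batch size $m\le B$, cut the first $B'=m\lfloor B/m\rfloor$ steps of a block into consecutive batches $I_i$ of length $m$, and form
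\begin{equation}\label{eq:A}
A=\frac1{B'}\sum_iY_iY_i^\top,\qquad Y_i=\sum_{t\in I_i}\Pi f(X_t).
\end{equation}
\item Clip the large eigenvalues of these $2n$ matrices. Use the first $n$ to build a preconditioner. Use the others to estimate, without bias, polynomial approximations of the preconditioned log-determinant (Proposition \ref{prop:logdet}).
\item Take $m=1$ to estimate $\log\det\Gamma_f$. To estimate $\log\det\Sigma_f$, extrapolate the results for several batch sizes to $m=\infty$.
\end{enumerate}

Combining batch sizes to reduce bias is the idea behind lugsail estimators \cite{VF}. We combine the log-determinants and not the matrices, since the third step needs positive semi-definite input.

\begin{theorem}\label{thm:upper}
There are constants $c_0,\eps_0,C>0$ such that, for $d^{-c_0}\le\eps\le\eps_0$, an estimator $\hat\theta$ based on $f(X_0),\dots,f(X_{T-1})$ satisfies
\[\PP\big(|\hat\theta-\theta_f|>\eps\big)\le d^{-0.01}\]
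in each of the following situations.
\begin{enumerate}
\item Uniformly over $\cM_d^+$, if $T\ge C\kappa(\eps)d/\log d$.
\item Uniformly over $\cM_d$, if $3/q+4/p>1$ and $T\ge C\kappa(\eps)d/\log d$.
\item Uniformly over $\cM_d$, if $3/q+4/p\le1$ and $T\ge C\eps^{-1-\bar\eps}d/\log d$. Here $\bar\eps>0$ is arbitrary and the constants depend on it.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} prove \eqref{eq:main} for $\cM_d^+$ in all six cases, and for $\cM_d$ when $3/q+4/p>1$. The threshold for consistency never requires Assumption \ref{as:comp}.

\begin{corollary}\label{cor:cons}
Let $d\to\infty$. There are estimators based on $T_d$ steps with $\hat\theta-\theta_f\to0$ in probability, uniformly over $\cM_d$, if and only if $T_d\log d/d\to\infty$.
\end{corollary}

\begin{remark}
We do not determine the precision factor for $\cM_d$ when $3/q+4/p\le1$, nor the effort needed when $\eps<d^{-c_0}$. The exponent $c_0$ has not been optimised. The estimator is tuned with the constants of the class and involves U-statistics of growing order. Its purpose is to show that Theorem \ref{thm:lower} cannot be improved, and we make no claim about its computational cost.
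\end{remark}

\subsection{MCMC Termination Criteria}

Suppose that the user asks for an effective sample size $\mathcal E_d\ge1$. If $\theta_f$ were known, the run would end at time $T_f=\mathcal E_de^{-\theta_f}$. The next result says when a rule that sees only the output can do the same.

\begin{corollary}\label{cor:stop}
Let $d\to\infty$. There are stopping times $\hat T$ for the sequence $(f(X_t))$ with $\hat T/T_f\to1$ in probability, uniformly over $\cM_d$, if and only if $\mathcal E_d\log d/d\to\infty$.
\end{corollary}

In particular, a target ESS that stays fixed as $d$ grows cannot be tracked uniformly over the class by any termination rule of this kind.

\section{Proofs of Main Results}\label{sec:proofs}

Taking $\eps_0$ small forces $d$ to be large in both theorems, and we use this without further comment.

\subsection{Preliminary results on drift and moment conditions}

We use the splitting construction of \cite[Section 17.3.1]{MT}. It adds variables $\delta_k\in\{0,1\}$ to the chain. Given $(X_t)_{t\le km_0}$ and $(\delta_j)_{j<k}$, the event $\delta_k=1$ has probability $\alpha\one_{\cC}(X_{km_0})$. On that event, the enlarged process from time $(k+1)m_0$ onwards has law $\PP_\nu$ and is independent of $(X_t)_{t\le km_0}$ and $(\delta_j)_{j\le k}$.

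The times $(k+1)m_0$ with $\delta_k=1$ are the regeneration times $R_1<R_2<\cdots$. With $R_0=0$, the intervals $[R_i,R_{i+1})$ are the \emph{tours}. Under $\PP_\nu$ the pieces of the path on successive tours are identically distributed and one-dependent. Let $\tau(t)$ be the length of the tour that contains $t$, and let
\[\beta(n)=\int\|P^n(x,\cdot)-\pi\|_{\mathrm{TV}}\,\pi(dx).\]
The next lemma is a standard coupling bound. We include the proof because its constants must be uniform over the class.

\begin{lemma}\label{lem:mix}
We have $\nu P^j\le C\pi$ for all $j\ge0$. If $u\in(0,1]$ and $n\ge CL(u)$, then $\beta(n)\le u$ and $\sup_t\PP(\tau(t)>n)\le u$.
\end{lemma}

\begin{proof}
Integrating the drift condition gives $(1-\lambda)\pi(V)\le b\pi(\cC)$ or $c\pi(V^\eta)\le b\pi(\cC)$ \cite[Theorem 14.3.7]{MT}. Hence $\pi(\cC)\gtrsim1$, and the first claim follows from $\pi\ge\alpha\pi(\cC)\nu$.

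Run two independent copies of the split $m_0$-skeleton, and let $\zeta$ be the first $k$ at which both have $\delta_k=1$. Let $\bar P$ be the kernel of the pair of states, $W(x,y)=V(x)+V(y)$, and $\mathcal D=\{W\le w\}$ for a large constant $w$. Let $\mathsf t_0$ be the hitting time of $\mathcal D$.

Under geometric drift, $\bar PW\le\frac{1+\lambda}2W$ off $\mathcal D$, so $\E_{x,y}e^{c'\mathsf t_0}\le W(x,y)$. Under polynomial drift, $\bar PW\le W-\frac c2W^\eta$ off $\mathcal D$. By concavity, $U=W^\eta$ then satisfies $\bar PU\le U-\frac{c\eta}2U^{1-1/q}$ off $\mathcal D$. By \cite[Proposition 2.2]{DFMS}, this inequality implies $\E_{x,y}\mathsf t_0^q\le CU(x,y)$ with $C$ depending only on $c$ and $\eta$.

From a state with $V\le w$, the expected time to reach $\cC$ is $O(w)$. So there is a constant $k_1$ such that $\cC$ is visited before time $k_1$ with probability at least $1/2$. Since $\nu(\cC)=1$, all the $\delta_k$ from that visit up to time $k_1-1$ then equal one with probability at least $\alpha^{k_1}$. From any point of $\mathcal D$ we therefore have $\PP(\zeta<k_1)\ge\alpha_1:=\alpha^{2k_1}/4$.

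Let $\mathsf t_{i+1}$ be the first visit to $\mathcal D$ at or after $\mathsf t_i+k_1$. Then $\PP(\zeta\ge\mathsf t_i)\le(1-\alpha_1)^i$. As $\bar P^{k_1}W\le w+2bk_1$ on $\mathcal D$, the increments $\mathsf t_{i+1}-\mathsf t_i$ have bounded exponential or $q$th moments given the past. The same is true of $\mathsf t_0$ under $\pi\otimes\pi$. In the polynomial case, Minkowski's inequality applied to
\[\zeta\le\mathsf t_0+\sum_{i\ge0}(\mathsf t_{i+1}-\mathsf t_i)\one\{\zeta\ge\mathsf t_i\}\]
gives $\E\zeta^q\lesssim1$. In the geometric case, $\PP(\zeta>n)\le(1-\alpha_1)^i+C^{i+1}e^{-c'n}$, which is exponentially small when $i$ is a small multiple of $n$.

The two copies have the same law after their common regeneration, so $\beta(n)\le\PP((\zeta+1)m_0>n)$. If $\tau(t)>n$, then one of two fixed runs of at least $n/(2m_0)-1$ consecutive variables $\delta_k$ vanishes. By stationarity this has probability at most $2\PP(\zeta\ge n/(2m_0)-1)$.
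\end{proof}

\begin{lemma}\label{lem:mom}
Let $a_t=|f(X_t)|/\sqrt d$ and $u\in(0,1]$. For every event $\Omega$ of probability at most $2u$,
\begin{equation}\label{eq:HL}
\E[a_t^2\one_\Omega]\lesssim uH(u)^2,\qquad\E[\tau(t)a_t^2\one_\Omega]\lesssim r(u).
\end{equation}
For a constant $C_1\ge1$, the events $\{\tau(t)>C_1L(u)\}$ and $\{a_t>C_1H(u)\}$ have probability at most $u$. For $k\ge1$,
\begin{equation}\label{eq:auto}
\frac{\|\Gamma(k)\|_1}d\lesssim\begin{cases}e^{-c'k}&\text{under geometric drift},\\ k^{-\chi}\log^2(ek)&\text{under polynomial drift},\end{cases}
\end{equation}
where $\chi=q(1-2/p)>1$. In particular $\sum_k\|\Gamma(k)\|_1\lesssim d$.
\end{lemma}

\begin{proof}
The decreasing rearrangements of $|f_i(X_t)|$ and $\tau(t)$ are $O(H)$ and $O(L)$. By the Hardy--Littlewood inequality, the expectations in \eqref{eq:HL} are at most constant multiples of the integrals of $H^2$ and $LH^2$ over $(0,\min(2u,1))$. These have the stated orders because $\iota>0$. If $\{a_t>C_1H(u)\}$ had probability $v>u$, then \eqref{eq:HL} would give $C_1^2H(u)^2\lesssim H(v)^2\le H(u)^2$, which fails for large $C_1$.

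By maximal coupling there is $X_k'\sim\pi$, independent of $X_0$, with $\PP(X_k'\ne X_k)=\beta(k)$. With $\bar f=f-\pi(f)$,
\[\|\Gamma(k)\|_1\le\E\Big[|\bar f(X_0)|\big(|\bar f(X_k)|+|\bar f(X_k')|\big)\one\{X_k\ne X_k'\}\Big].\]
By the Cauchy--Schwarz inequality and the first bound in \eqref{eq:HL}, this is $O(duH(u)^2)$ for any $u\ge\beta(k)$. Now apply Lemma \ref{lem:mix}.
\end{proof}

\subsection{Auxiliary results}

We use four known facts.

\begin{enumerate}
\item[(F1)] If $M,M'$ are symmetric and $g$ is Lipschitz on an interval containing their spectra, then $|\tr g(M)-\tr g(M')|\le\mathrm{Lip}(g)\|M-M'\|_1$. If $g$ is non-decreasing and $M\preceq M'$, then $\tr g(M)\le\tr g(M')$. These follow from the theorems of Lidskii and Weyl \cite[Chapter III]{Bha}.
\item[(F2)] Consider a sum of independent positive semi-definite matrices of size at most $d$, each of operator norm at most $R$. If the sum has mean $I$, it lies between $I/2$ and $2I$ with probability at least $1-2de^{-1/(8R)}$ \cite[Theorem 1.1]{Tro}.
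\item[(F3)] If $\phi\mapsto g(\sin^2\phi)$ has a continuous $h$th derivative bounded by $G$, then some polynomial of degree less than $k$ is within $C_hGk^{-h}$ of $g$ on $[0,1]$. This is Jackson's theorem \cite[Chapter 7]{DL}.
\item[(F4)] The joint law of $j+1$ segments of $X$, separated by gaps of length $B$, is within $j\beta(B)$ in total variation of the product of their laws. This follows by induction from the Markov property.
\end{enumerate}

\subsection{Preliminary results on batch means matrices}

Let $f_\circ=f\one\{|f|\le d^{0.52}\}$ and $\Gamma_\circ=\pi(f_\circ f_\circ^\top)$. Call an orthogonal projection $\Pi$ \emph{good} if
\[\|\Pi\Gamma_\circ\Pi\|_F\le d^{0.6}\qquad\text{and}\qquad|\Pi\pi(f)|^2\le d^{0.2}.\]

\begin{lemma}\label{lem:pilot}
The pilot projection is good with probability $1-O(d^{-0.02})$.
\end{lemma}

\begin{proof}
Let $\hat\Gamma_\circ$ and $\hat\mu$ be the pilot averages of $f_\circ f_\circ^\top$ and $f$. Both are annihilated by $\Pi$. Since $\|f_\circ f_\circ^\top\|_F\le d^{1.04}$ and $\sum_k\beta(k)\lesssim1$, we have $\E\|\hat\Gamma_\circ-\Gamma_\circ\|_F^2\lesssim d^{2.08}/T_0\lesssim d^{1.18}$. By Lemma \ref{lem:mom}, $\E|\hat\mu-\pi(f)|^2\lesssim d/T_0\lesssim d^{0.1}$. Apply Markov's inequality.
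\end{proof}

After a good projection, outputs from tours that are not adjacent are nearly orthogonal. The large eigenvalues of a batch means matrix can then be attributed to individual batches.

\begin{lemma}\label{lem:clip}
Fix $\bar\delta\in(0,1)$ and $C_0\ge1$. Let $A$ be the matrix \eqref{eq:A} for a stationary block and a deterministic good projection. Let $v\in(0,1]$, and suppose that $m\le s(v)^{1-\bar\delta}$ in the power case, or $m\le C_0L(v)^2$ in the logarithmic case. Then
\[\frac1d\,\E\tr\Big(A-C_2\,s(v)\frac dB\Big)_+\lesssim r(v)+md^{-c_2},\]
where $c_2=0.02\min(p-2,1)$. Here $C_2\ge1$ and the implied constant may depend on $\bar\delta$ and $C_0$.
\end{lemma}

\begin{proof}
Let the block start at time $0$. Let $A_\circ$ and $A_\bullet$ be defined as $A$, with $f_\circ$ and $f-f_\circ$ in place of $f$. Then $A\preceq2A_\circ+2A_\bullet$, so (F1) gives
\[\tr(A-2\rho)_+\le2\tr(A_\circ-\rho)_++2\tr A_\bullet.\]
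The variable $a_t$ has a bounded moment of order $\min(p,3)$. Hence $\E\tr A_\bullet\le m\pi(|f-f_\circ|^2)\lesssim md^{1-c_2}$.

The non-zero eigenvalues of $B'A_\circ$ are those of the Gram matrix
\[G_{ij}=\sum_{t\in I_i}\sum_{t'\in I_j}\langle\Pi f_\circ(X_t),\Pi f_\circ(X_{t'})\rangle.\]
Write $G=G^{\rm near}+G^{\rm far}$, where $G^{\rm near}$ collects the pairs $(t,t')$ that lie in the same tour or in adjacent tours.

\emph{Far pairs.} Let $t<t'$, and let $R$ be the second regeneration time strictly after $t$. The pair is far exactly when $R\le t'$. Since $t<R-m_0$, the conditional law of $X_{t'}$ given $(X_t,R)$ is then $\nu P^{t'-R}\le C\pi$. The squared inner product, restricted to this event, therefore has mean at most $C\|\Pi\Gamma_\circ\Pi\|_F^2\le Cd^{1.2}$. Each entry of $G^{\rm far}$ has at most $m^2$ terms, so $\E\|G^{\rm far}\|_F^2\lesssim m^2B^2d^{1.2}$. Thus
\[\frac{\E\|G^{\rm far}\|_1}{B'd}\lesssim\frac{\sqrt{B/m}\;mBd^{0.6}}{Bd}\le\sqrt m\,d^{-0.1}.\]

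\emph{Near pairs.} Let $U_i=\sum_{t\in I_i}\tau(t)a_t^2$, and let $i(t)$ be the batch that contains $t$. For a vector $x$, let $w_j$ be the sum of $|x_{i(t)}|a_t$ over the times $t<B'$ in tour $j$. By the Cauchy--Schwarz inequality,
\[x^\top G^{\rm near}x\le d\sum_{|j-j'|\le1}w_jw_{j'}\le3d\sum_jw_j^2\le3d\sum_iU_ix_i^2.\]
So for $y>0$, (F1) gives $\tr(G-3dy)_+\le3d\sum_i(U_i-y)_++\|G^{\rm far}\|_1$. As $B'\ge B/2$, it remains to prove that
\begin{equation}\label{eq:U}
\E(U_i-y)_+\lesssim m\,r(v)\quad\text{when $y$ is a large constant times $s(v)$}.
\end{equation}

\emph{Proof of \eqref{eq:U}.} Call a time $t$ regular if $\tau(t)\le C_1L(v)$ and $a_t\le C_1H(v)$. By Lemma \ref{lem:mom}, the other times contribute $O(mr(v))$ to $\E U_i$. Let $\xi$ be the sum of $\tau(t)a_t^2$ over the regular times of a tour, so that $\xi\le\bar s:=C_1^4s(v)$. A batch meets the tour containing its first point and at most $m$ further tours. The regular part of $U_i$ is therefore at most $\bar s+\xi_1+\dots+\xi_m$, where the $\xi_j$ are one-dependent and have the law of $\xi$ for the first tour under $\PP_\nu$.

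The time averages of the bounded sequence $\tau(t)a_t^2\one\{t\text{ regular}\}$ converge almost surely to $\E_\nu\xi/\E_\nu R_1$. Their means are $O(1)$ by \eqref{eq:HL}, and $\E_\nu R_1\lesssim\E_\pi\tau(0)\lesssim1$. Hence $\E_\nu\xi\lesssim1$.

Let $\vartheta=c_3\log(e/v)/\bar s$ for a small constant $c_3>0$. We claim that
\[m\,\E_\nu[\xi e^{\vartheta\xi}]\lesssim s(v).\]
In the power case the left side is $O(mv^{-c_3})$. This suffices if $c_3\le\bar\delta\varsigma$, since $s(v)\ge v^{-\varsigma}$. In the logarithmic case $\vartheta\xi\le c_3R_1$ and $\xi\le C_1^2H(v)^2R_1^2$. By Lemma \ref{lem:mix}, $R_1$ has an exponential tail under $\PP_\nu$, so the left side is $O(mH(v)^2)=O(s(v))$.

Separating even and odd indices and using the Cauchy--Schwarz inequality,
\[\E e^{\vartheta(\xi_1+\dots+\xi_m)/2}\le\big(1+\vartheta\E_\nu[\xi e^{\vartheta\xi}]\big)^{m/2}\le e^{C\vartheta s(v)}.\]
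Since $x_+\le(2/\vartheta)e^{\vartheta x/2}$ and $\vartheta s(v)\asymp\log(e/v)$, a large enough value of $y/s(v)$ gives
\[\E(\bar s+\xi_1+\dots+\xi_m-y)_+\lesssim s(v)v^3\lesssim v\le r(v).\qedhere\]
\end{proof}

We next consider independent matrices. For a polynomial $Q(x)=\sum_{l\le k}b_lx^l$ with $k\le n$, let
\[\hat t_Q(A_1,\dots,A_n)=\sum_{l\le k}b_l\,\frac{(n-l)!}{n!}\sum_{i_1,\dots,i_l\text{ distinct}}\tr(A_{i_1}\cdots A_{i_l}).\]

\begin{lemma}\label{lem:var}
Let $A_1,\dots,A_n$ be i.i.d.\ matrices of size at most $d$ and rank at most $B$, with $0\preceq A_i\preceq\varrho I$ and $M=\E A_i\preceq I$. Then $\hat t_Q$ has mean $\tr Q(M)$, and
\[\Var\hat t_Q\le36\,k^4Bd\,\max_{[0,1]}Q^2\,\exp\big(46\,(k^4\varrho/n)^{1/3}\big).\]
\end{lemma}

\begin{proof}
Put $Z_i=A_i-M$ and expand the products. Then $\hat t_Q-\tr Q(M)$ is the sum over $1\le j\le k$ of the average of $\Psi_j(Z_{i_1},\dots,Z_{i_j})$ over distinct indices. Here $\Psi_j$ is linear in $Q$, and for $Q(x)=x^l$ it equals
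\[\sum_{l_0+\dots+l_j=l-j}\tr(M^{l_0}Z_1M^{l_1}\cdots Z_jM^{l_j}).\]
Terms with different index sets are orthogonal, so
\[\Var\hat t_Q\le\sum_{j=1}^k\binom nj^{-1}\E\Psi_j(Z_1,\dots,Z_j)^2.\]

In an eigenbasis of $M$, the coefficients of $\Psi_j$ are the divided differences $Q[x_0,\dots,x_j]$ at eigenvalues of $M$. Let $u_l$ be the Chebyshev polynomials of the second kind on $[0,1]$. They satisfy $\sum_lu_l(x)t^l=((1+t)^2-4tx)^{-1}$ and $|u_l|\le l+1$ on $[0,1]$. Taking divided differences of the generating function shows that, for $Q=u_l$,
\[\Psi_j=4^j\sum_{l_0+\dots+l_j=l-j}\tr\big(u_{l_0}(M)Z_1u_{l_1}(M)\cdots Z_ju_{l_j}(M)\big).\]
The sum of $\prod_i(l_i+1)$ over these indices is $\binom{l+j+1}{2j+1}\le(3k)^{2j+1}/j!^2$.

Let $W_0,\dots,W_j$ be deterministic contractions and $W=W_1Z_2\cdots Z_jW_jW_0$. We have $\E Z_i^2\preceq\E A_i^2\preceq\varrho I$. Conditioning on $W$ and using the rank bound,
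\[\E[\tr(Z_1W)]^2\le\E[\tr(A_1W)]^2\le B\,\E\|A_1W\|_F^2\le B\varrho\,\E\|W\|_F^2\le Bd\varrho^j.\]
The $u_l$ are orthonormal for a probability measure on $[0,1]$, so the coefficients of $Q$ in this basis are at most $\max_{[0,1]}|Q|$ in absolute value. With $\binom nj^{-1}\le e^jj!/n^j$, we obtain
\[\Var\hat t_Q\le(k+1)^2(3k)^2Bd\max_{[0,1]}Q^2\sum_{j\ge1}\frac{(1296\,e\,k^4\varrho/n)^j}{j!^3}.\]
Finally $\sum_jx^j/j!^3\le\exp(3x^{1/3})$.
\end{proof}

\begin{proposition}\label{prop:logdet}
Let $\sigma=\sigma_0/2$, $k=\lceil\log d\rceil$, $1\le\omega\le k$ and $\rho>0$. Let $A_1,\dots,A_{2n}$ be independent copies of a positive semi-definite matrix $A$ of size $d'\le d$ and rank at most $B$. Suppose that $n\ge\max(d^{0.1},C_3\rho\omega^2/\log d)$ for a sufficiently large constant $C_3$. Let $S\succeq\sigma I$ satisfy
\[\|\E A-S\|_1+\E\tr(A-\rho)_+\le\Delta d.\]
Then $d^{-1}\log\det S$ can be estimated, with probability $1-O(d^{-0.02})$, to the following accuracy.
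\begin{enumerate}
\item[(a)] In general, $O(\omega\Delta+e^{-\omega/2}+d^{-0.1})$.
\item[(b)] Let $\omega=1$, and let $h\ge1$ and $J\ge0$ be integers with $2^J\le d^{0.005}$. Put $\rho_j=16^{-j}\rho$ for $j\le J$ and $\rho_{J+1}=0$. If $\E\tr(A-\rho_j)_+\le2^{hj}\Delta d$ for all $j\le J+1$, the accuracy is $O(\Delta+d^{-0.1})$, with constants depending on $h$.
\end{enumerate}
The estimators use only the matrices $A_i$ and the numbers $d,\sigma,\rho,\omega,h,J$.
\end{proposition}

\begin{proof}
Let $A^{[j]}=A-(A-\rho_j)_+$ and $M_j=\E A^{[j]}$, where $\rho_0=\rho$. Put
\[z=\frac{\sigma k^2}{\omega^2},\qquad a=\frac\sigma{8z}=\frac{\omega^2}{8k^2},\qquad D=2\Big(zI+\frac1n\sum_{i\le n}A_i^{[0]}\Big).\]
Then $\rho/(nz)\le1/(C_3\sigma\log d)$. Apply (F2) to the matrices $(A_i^{[0]}+zI)/n$, conjugated by $(M_0+zI)^{-1/2}$. With probability at least $1-2/d$,
\[M_0+zI\preceq D\preceq4(M_0+zI).\]
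Condition on such a $D$, and write $\tilde M=D^{-1/2}MD^{-1/2}$ for any matrix $M$. This map multiplies the operator and trace norms by at most $1/z$, and $0\preceq\tilde M_j\preceq I$.

Let $S'=S+(M_0-S)_+$. It dominates both $S$ and $M_0$, and it is within $\Delta d$ of each in trace norm. Hence $|\log\det S'-\log\det S|\le\Delta d/\sigma$. Also $D\preceq(8z/\sigma)S'$, so
\begin{equation}\label{eq:pre}
\log\det S'=\log\det D+\tr\log\tilde S',\qquad\tilde S'\succeq aI,\qquad\|\tilde S'-\tilde M_0\|_1\lesssim a\Delta d.
\end{equation}

(a) Let $y(x)=(1+a-2x)/(1-a)$ and $t=(1-\sqrt a)/(1+\sqrt a)$, and let $\mathsf T_l$ be the Chebyshev polynomials of the first kind. The Fourier series of $\log(1-2t\cos\phi+t^2)$ gives
\[\log x=2\log\frac{1+\sqrt a}2-2\sum_{l\ge1}\frac{t^l}l\mathsf T_l(y(x)),\qquad a\le x\le1.\]
Let $Q$ be the partial sum up to degree $k$. On $[a,1]$,
\[|Q-\log|\le\frac{2e^{-2k\sqrt a}}{k\sqrt a}\lesssim e^{-\omega/2}.\]
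For $x\in[0,1]$ we have $|y(x)|\le y(0)=(t+t^{-1})/2$, and so $|\mathsf T_l'(y(x))|\le l\,t^{-l}/(t^{-1}-t)$. Hence $|Q'|\le k/\sqrt a\le\omega/a$ on $[0,1]$. Apply (F1) to the function that equals $Q$ on $[0,1]$ and $Q(1)+\log x$ for $x>1$. By \eqref{eq:pre},
\[|\tr Q(\tilde M_0)-\tr\log\tilde S'|\lesssim(\omega\Delta+e^{-\omega/2})d.\]

(b) Fix a smooth function $g_1$ on $[0,\infty)$ that equals $\log$ on $[1,\infty)$, and let $g(x)=\log a+g_1(x/a)$. Then $g=\log$ on $[a,\infty)$ and $|g'|\lesssim1/a$. So $|\tr g(\tilde M_0)-\tr\log\tilde S'|\lesssim\Delta d$.

All derivatives of $y\mapsto g_1'(y^2)$ are bounded. The $(h+1)$th derivative of $\phi\mapsto g'(\sin^2\phi)$ is therefore $O(a^{-1}k^{h+1})$. By (F3) there are polynomials $Q_j$ of degree at most $2^jk$, with $Q_j(0)=0$ and $|Q_j'-g'|\lesssim2^{-(h+1)j}/a$ on $[0,1]$. Since $M_{J+1}=0$,
\[\tr g(\tilde M_0)=d'g(0)+\sum_{j=0}^J\big[\tr g(\tilde M_j)-\tr g(\tilde M_{j+1})\big].\]
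We have $\|\tilde M_j-\tilde M_{j+1}\|_1\lesssim a2^{hj}\Delta d$. By (F1), replacing $g$ by $Q_j$ in the $j$th bracket costs $O(2^{-j}\Delta d)$. The total cost is $O(\Delta d)$.

In both parts, estimate the resulting traces of polynomials by Lemma \ref{lem:var}, applied to the matrices $\tilde A_i^{[j]}$ with $n<i\le2n$. In the $j$th bracket the degree is at most $2^jk\le n$, and we may take $\varrho=16^{-j}\rho/z$. Part (a) corresponds to $j=0$. The quantity
\[(2^jk)^4\,\frac{16^{-j}\rho}{nz}\le\frac{16\log^3d}{C_3\sigma}\]
does not depend on $j$, so the exponential factor in Lemma \ref{lem:var} is at most $d^{0.1}$ for large $C_3$. The polynomials are $O(k^2)$ on $[0,1]$. Each of the $O(k)$ estimates thus has variance $O(k^8d^{1.72})$. By Chebyshev's inequality their total error exceeds $d^{0.9}$ with probability $O(k^{10}d^{-0.08})$.
\end{proof}

\subsection{Proofs of Section \ref{sec:lower}}

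We first construct the priors.

\begin{lemma}\label{lem:prior}
Let $k$ be an integer, $1\le\omega\le k$, $L_*\ge2$ and $0<x_*\le1$. Let $\psi(x)=\log(1+x)-\log(1+x/L_*)$. There are probability measures $\mathfrak p_\pm$ on $[0,3k^2/\omega^2]$ with the same first $k$ moments and with mean at most $x_*/2$, such that
\[\Big|\int\psi\,d\mathfrak p_+-\int\psi\,d\mathfrak p_-\Big|\ge\frac{x_*}{240}e^{-8\omega}.\]
\end{lemma}

\begin{proof}
Let $z_i=2+i^2/\omega^2$ for $0\le i\le k$. Define a signed measure $\mathfrak m$ on $\{0,1,z_0,\dots,z_k\}$ by the partial fraction expansion
\[\mathcal R(y):=\frac1{y(y+1)(y+2)}\prod_{i=1}^k\frac{i^2/\omega^2}{y+z_i}=\int\frac{\mathfrak m(dx)}{x+y}.\]
Since $\mathcal R(y)=O(y^{-k-3})$ at infinity, $\mathfrak m$ annihilates polynomials of degree at most $k+1$. Computing residues gives $\mathfrak m\{z_i\}=b_i/(z_i(z_i-1))$, where
\[b_0=1,\qquad b_i=\frac{2(-1)^ik!^2}{(k-i)!\,(k+i)!}\in[-2,2]\quad(i\ge1).\]
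Therefore $\sum_iz_i|\mathfrak m\{z_i\}|\le1+2\sum_{i\ge1}(1+i^2/\omega^2)^{-1}\le5\omega$. The atom at $1$ obeys the same bound, because $\int x\,d\mathfrak m=0$.

The positive and negative parts $\mathfrak m_\pm$ thus have equal first moments, at most $5\omega$. They also have equal masses, at most $5\omega$, because one of them is supported on $[1,\infty)$. Let $\mathfrak p_\pm$ be $x_*\mathfrak m_\pm/(10\omega)$, completed to probability measures by equal atoms at $0$.

Since $\psi(x)=\int_1^{L_*}\big(\frac1y-\frac1{x+y}\big)dy$,
\[-\int\psi\,d\mathfrak m=\int_1^{L_*}\mathcal R(y)\,dy\ge\mathcal R(2)\ge\frac1{24}\exp\Big(-\int_0^\infty\log\Big(1+\frac{4\omega^2}{x^2}\Big)dx\Big)\ge\frac{e^{-7\omega}}{24}.\]
The claim follows from $\omega\le e^\omega$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{The chains.} Let $c_4>0$ be a small constant, and let $u$ be small given $c_4$. Put
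\[L_*=\lfloor c_4L(u)\rfloor\ge2,\qquad H_*=c_4H(u),\qquad x_*=\frac{uL_*H_*^2}{2\sigma_0}\asymp r(u).\]
Take orthogonal vectors $\mathbf h_1,\dots,\mathbf h_d\in[-1,1]^d$ with $|\mathbf h_j|^2=d/2$, for example the rescaled basis of the discrete cosine transform. For a parameter $x\in[0,\infty)^d$ let
\[w_j=\frac{2\sigma_0x_j}{dL_*^2H_*^2},\qquad W=\sum_jw_j,\qquad\bar x=\frac1d\sum_jx_j,\]
so that $L_*W=u\bar x/x_*$.

A state has two components. The first, $y\in\{-1,1\}^d$, is drawn uniformly and independently at every step. The second is either $0$ or a triple $(j,\epsilon,i)$ with $j\le d$, $\epsilon=\pm1$ and $1\le i\le L_*$. From $0$ it stays with probability $1/(1+W)$, and moves to $(j,\epsilon,L_*)$ with probability $w_j/(2+2W)$. From $(j,\epsilon,i)$ it moves to $(j,\epsilon,i-1)$, where $(j,\epsilon,0)$ means $0$. The features are $\sqrt{\sigma_0}\,y$ at $0$, and $\sqrt{\sigma_0}\,y+\epsilon H_*\mathbf h_j$ at $(j,\epsilon,i)$.

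With $\mu=1+(L_*+1)W$, the stationary probability of $(j,\epsilon,i)$ is $w_j/(2\mu)$. Different excursions are uncorrelated because their signs are independent. So $\mathbf h_j$ is an eigenvector of both $\Gamma_f$ and $\Sigma_f$, with eigenvalues
\[\sigma_0\Big(1+\frac{x_j}{L_*\mu}\Big)\qquad\text{and}\qquad\sigma_0\Big(1+\frac{x_j}\mu\Big).\]
Assumptions \ref{as:cov} and \ref{as:comp} hold, and $\theta_f=-d^{-1}\sum_j\psi(x_j/\mu)$.

\emph{Membership of the class.} Suppose that $\bar x\le x_*$, so that $L_*W\le u$. Let $\cC$ be the set of states with second component $0$, and let $\nu$ be uniform on $\cC$. The minorisation holds with $m_0=1$, since $1/(1+W)\ge\alpha$.

For geometric drift take $V=\lambda^{-i}$, with $i=0$ on $\cC$. Then $PV=\lambda V$ off $\cC$. On $\cC$ we have $PV\le1+u\lambda^{-L_*}\le\lambda+b$, provided that $c_4\log(1/\lambda)\le1/2$ and $u$ is small.

For polynomial drift take $V=(1+ci)^{q+1}$. Then $V^\eta=(1+ci)^q$ and $PV\le V-cV^\eta$ off $\cC$. On $\cC$,
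\[PV\le1+(1+c)^{q+1}uL_*^q\le1+(1+c)^{q+1}c_4^q\le1-c+b.\]

Each part of Assumption \ref{as:mom} bounds a norm of $f_i$ by $K$, and the constant function $1$ has norm one. The excursions have stationary probability at most $u$, so $H_*$ times their indicator has norm at most $2c_4$. The assumption therefore holds if $\sqrt{\sigma_0}+2c_4\le K$. Thus the pair belongs to $\cM_d^+$. Since $0\le\psi'\le1$ and $\mu\le1+2u$,
\begin{equation}\label{eq:theta}
\Big|\theta_f+\frac1d\sum_j\psi(x_j)\Big|\le2ux_*.
\end{equation}

\emph{Separation.} Let $k=\lceil2\log_2d\rceil$ and $g=x_*e^{-8\omega}/240$. In the power case take $\omega=1$, and choose $u$ so that $r(u)$ is a large constant times $\eps$. In the logarithmic case take $u=\sqrt\eps$ and $\omega=\log(1/u)/16$. For small $\eps_0$ we have, in both cases,
\[1\le\omega\le k,\qquad x_*\le1,\qquad g\ge5\eps,\qquad2ux_*\le g/8,\qquad L_*^2H_*^2\omega^2\asymp\kappa(\eps).\]
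Draw the $x_j$ independently from $\mathfrak p_+$, or independently from $\mathfrak p_-$. Below, $o(1)$ refers to $\eps_0\to0$. By Chebyshev's inequality and \eqref{eq:theta}, outside an event of probability $O(k^4/(d\eps^2))=o(1)$ we have
\[\bar x\le x_*\qquad\text{and}\qquad\Big|\theta_f+\int\psi\,d\mathfrak p_\pm\Big|\le\frac g4.\]
An estimator that contradicts the theorem would thus give a test between the two priors whose error probabilities are each at most $1/3+o(1)$.

\emph{Indistinguishability.} We may take $T=\lfloor c_1\kappa(\eps)d/\log d\rfloor$. Starting the second component at $0$ changes the law of the run by at most $L_*W$ in total variation, and this has prior mean at most $u$. The run is then determined by parameter-free randomness and by the first $T$ choices made at $0$. These choices are i.i.d.\ on $\{0,\dots,d\}$, with probabilities proportional to $w_0=1,w_1,\dots,w_d$.

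Let $N_j$, $0\le j\le d$, be independent Poisson variables with means $2Tw_j$. Listing $N_j$ copies of each $j$ in uniformly random order produces the $T$ choices, unless $\sum_jN_j<T$. That event has probability at most $2/T$. It therefore suffices to compare the laws of $(N_1,\dots,N_d)$ under the two priors.

For $j\ge1$ the Poisson means are at most
\[\Lambda=\frac{12\sigma_0Tk^2}{dL_*^2H_*^2\omega^2},\]
and $\Lambda\le k/(4e)$ if $c_1$ is small. Expand $e^{-v}v^n/n!$ in powers of $v$ and use the matching moments. This bounds the total variation distance between the two laws of $N_j$ by $\sum_{l>k}(2\Lambda)^l/l!\le2^{-k}$. The two laws of the run are thus within $2u+4/T+d2^{-k}=o(1)$ of each other. The error probabilities of any test then sum to $1-o(1)$ or more, a contradiction.
\end{proof}

\subsection{Proofs of Section \ref{sec:output}}

\subsubsection{Proof of Theorem \ref{thm:upper}}

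\begin{proof}
The covariance of a batch sum, divided by $m$, is
\[\Sigma^{(m)}=\Sigma_f-\sum_{k\ne0}\min(|k|/m,1)\Gamma(k).\]
In particular $\Sigma^{(1)}=\Gamma_f$.

\emph{Step 1: one batch size.} Fix $\bar\delta\in(0,1/4)$ and $C_0\ge1$. Let $u$ be small, with $u\ge d^{-c_5}$ for a small constant $c_5$. In the power case put $\omega=1$ and suppose that $m\le4u^{-\varsigma(1-3\bar\delta)}$. In the logarithmic case put $\omega=2\log(1/u)$ and suppose that $m\le C_0L(u)^2$. Let $S\succeq\sigma I$ satisfy $\tr S\lesssim d$ and
\begin{equation}\label{eq:bias}
\|\Sigma^{(m)}-S\|_1\lesssim r(u)d.
\end{equation}
We claim that $O(s(u)\omega^2d/\log d)$ steps suffice to estimate $d^{-1}\log\det S$ to within $O(\omega r(u))$, with probability $1-O(d^{-0.02})$.

Take $\rho=C_2s(u)d/B$ and $n=\lceil C_3\rho\omega^2/\log d\rceil\ge d^{0.1}$. The run has length $T_0+4nB$, which is of the claimed order. For small $c_5$ we have $\omega\le\log d$ and $2n\beta(B)\lesssim n/B\le d^{-0.1}$. Moreover $md^{-c_2}$, $d^{-0.1}\log d$ and $md^{-0.8}$ are all at most $u\le r(u)$.

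By (F4) we may treat the pilot and the blocks as independent. By Lemma \ref{lem:pilot} we may then condition on a good projection $\Pi$. Regard the block matrices as acting on the range of $\Pi$. They are i.i.d., have rank at most $B$, and have mean
\[\Pi\big(\Sigma^{(m)}+m\pi(f)\pi(f)^\top\big)\Pi.\]
This mean has trace $O(d)$ and is within $O(r(u)d)$ in trace norm of the compression $S_\Pi$ of $S$. The Schur complement of $S_\Pi$ in $S$ has size at most $T_0$ and eigenvalues in $[\sigma,Cd]$. Hence $|\log\det S-\log\det S_\Pi|\lesssim T_0\log d\le ud$.

In the logarithmic case, the claim now follows from Lemma \ref{lem:clip} with $v=u$ and Proposition \ref{prop:logdet}(a).

In the power case let $u_j=16^{j/\varsigma}u$, and let $J$ be the largest integer with $u_J\le u^{1-\bar\delta}$. Then $2^J\le d^{0.005}$. For $j\le J$,
\[s(u_j)\le16^{-j}s(u),\qquad r(u_j)\le16^{j/\varsigma}r(u),\qquad m\le u^{-\varsigma(1-\bar\delta)^2}\le s(u_j)^{1-\bar\delta}.\]
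Fix an integer $h\ge4/(\varsigma\bar\delta)$. Lemma \ref{lem:clip} with $v=u_j$ gives $\E\tr(A-\rho_j)_+\lesssim2^{hj}r(u)d$ for $j\le J$. The same bound holds for $j=J+1$, because $2^{h(J+1)}\ge1/u$ and $\E\tr A\lesssim d$. Proposition \ref{prop:logdet}(b) proves the claim.

Taking $m=1$ and $S=\Gamma_f$ deals with $\log\det\Gamma_f$. It remains to treat $\Sigma_f$. We put $\chi=\infty$ under geometric drift. In the power case we always have
\begin{equation}\label{eq:exp}
\iota/\varsigma\le(\chi-1)/2,
\end{equation}
since $\iota=(\chi-1)/q$ and $\varsigma\ge2/q$ under polynomial drift.

\emph{Step 2: parts 2 and 3.} The condition $3/q+4/p>1$ says that $\iota<\varsigma$. By \eqref{eq:exp} we can choose $\gamma$ with $\iota/\varsigma<\gamma<\min(1,\chi-1)$. By \eqref{eq:auto},
\[\|\Sigma^{(m)}-\Sigma_f\|_1\le2\sum_{k\ge1}(k/m)^\gamma\|\Gamma(k)\|_1\lesssim dm^{-\gamma}.\]
So \eqref{eq:bias} holds with $S=\Sigma_f$ and $m=\lceil u^{-\varsigma(1-3\bar\delta)}\rceil$ if $\bar\delta$ is small. Choose $u$ so that $r(u)$ is a small constant times $\eps$. Then $s(u)\asymp\kappa(\eps)$, and $u\ge d^{-c_5}$ if $c_0$ is small. This proves part 2.

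For part 3, replace the moment condition by the weaker Assumption \ref{as:mom}.1 with a smaller finite $p$, chosen so that $1<\varsigma/\iota<1+\bar\eps$. Then apply part 2.

\emph{Step 3: extrapolation.} Now let Assumption \ref{as:comp} hold. Let $N\ge1$, let $m$ be a multiple of $N$, and let $\ell\ge1$ be an integer with $\vartheta:=2\ell^2/(\gamma_0m)\le1/33$. Put
\[F=\sum_{0<|k|\le\ell}|k|\Gamma(k),\qquad m_i=\frac{N+i}Nm,\qquad S_i=\Sigma_f-\frac F{m_i}\qquad(0\le i\le N).\]
Since $\pm(\Gamma(k)+\Gamma(-k))\preceq2\Gamma_f$, we have $\pm F/m\preceq\vartheta\Sigma_f$. Hence $S_i\succeq\sigma I$ and $\tr S_i\lesssim d$. Also
\begin{equation}\label{eq:tail}
\|\Sigma^{(m_i)}-S_i\|_1\le2\sum_{k>\ell}\min(k/m,1)\|\Gamma(k)\|_1.
\end{equation}
Expanding the logarithm gives numbers $\phi_j$, with $|\phi_j|\le\vartheta^j/j$, such that
\[\frac1d\log\det S_i=\frac1d\log\det\Sigma_f-\sum_{j\ge1}\phi_j\Big(\frac N{N+i}\Big)^j.\]
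Let $b_i=(-1)^{N-i}(N+i)^N/(i!\,(N-i)!)$. Taking $N$th differences of $(N+x)^{N-j}$ shows that $\sum_ib_i=1$ and $\sum_ib_i(N+i)^{-j}=0$ for $1\le j\le N$. Moreover $\sum_i|b_i|\le(4N)^N/N!\le11^N$. Therefore
\begin{equation}\label{eq:rich}
\frac1d\Big|\sum_{i=0}^Nb_i\log\det S_i-\log\det\Sigma_f\Big|\le(11\vartheta)^N.
\end{equation}
We estimate each $\log\det S_i$ by Step 1, using the same run, and combine the estimates with the weights $b_i$.

\emph{Step 4: part 1.} In the power case choose $u$ as in Step 2. Let $m$ be the least multiple of $N$ that is at least $u^{-\varsigma(1-3\bar\delta)}$, and let $\ell=\lfloor m^{1/2-\bar\delta}\rfloor$. Under geometric drift, \eqref{eq:tail} is $O(de^{-c'\ell})=O(du)$. Under polynomial drift put $\gamma=\min(1,(\chi-1)/2)$. Then \eqref{eq:tail} is
\[O\big(dm^{-\gamma}\ell^{1+\gamma-\chi}\log^2m\big).\]
Apart from the logarithm, this is $d$ times a power of $u$. As $\bar\delta\to0$ the exponent tends to $\varsigma(\chi-1+\gamma)/2$, which exceeds $\iota$ by \eqref{eq:exp}. So \eqref{eq:bias} holds for every pair $(m_i,S_i)$ if $\bar\delta$ is small. As $\vartheta\lesssim m^{-2\bar\delta}$, a large constant $N$ makes \eqref{eq:rich} $O(u)$. The total error is $O(r(u))$, which is at most $\eps$.

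In the logarithmic case take $u=\eps^5$ and $N=\lceil\log(1/\eps)\rceil$. Let $\ell=\lceil C\log(1/\eps)\rceil$, with $C$ so large that \eqref{eq:tail} is $O(du)$. Let $m$ be the least multiple of $N$ for which $\vartheta\le1/33$. Then $m_i\le C_0L(u)^2$ for a constant $C_0$, and Step 1 applies. The total error is at most
\[3^{-N}+C\,11^N\omega r(u)\le\eps^{1.09}+C\eps^{2.6}\log^4(1/\eps)\le\eps.\]

In both cases $s(u)\omega^2\asymp\kappa(\eps)$. The probability that any of the estimates fails is $O(Nd^{-0.02})\le d^{-0.01}$.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:cons}}

\begin{proof}
If $T_d\log d/d\to\infty$, apply part 2 or 3 of Theorem \ref{thm:upper} with $\eps=\eps_d$ tending to zero slowly. If $T_d\le td/\log d$ along a subsequence, fix $\eps\le\eps_0$ with $c_1\kappa(\eps)\ge t$ and apply Theorem \ref{thm:lower}.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:stop}}

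\begin{proof}
The matrices $\Gamma_f$ and $\Sigma_f$ have eigenvalues at least $\sigma_0$ and trace $O(d)$. By the inequality of arithmetic and geometric means, $|\theta_f|\le C$.

Suppose that $\mathcal E_d\log d/d\to\infty$. By Corollary \ref{cor:cons} there is a consistent estimator $\hat\theta$ based on $T_1=\lfloor e^{-C}\mathcal E_d\rfloor\le T_f$ steps. Take $\hat T=\max(T_1,\lceil\mathcal E_de^{-\hat\theta}\rceil)$.

Conversely, suppose that $\hat T/T_f\to1$ uniformly in probability, and let $T_2=\lceil2e^C\mathcal E_d\rceil$. Then $\log(\mathcal E_d/\min(\hat T,T_2))$ is a uniformly consistent estimator of $\theta_f$ based on $T_2$ steps. Corollary \ref{cor:cons} gives $\mathcal E_d\log d/d\to\infty$.
\end{proof}

\end{document}
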